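\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\mat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{^{\mathsf T}}
\newcommand{\GG}{\mathbb{G}}

\title{A Short Proof of the Optimal Floating Theorem\\ for Distributed Atomic Timing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the optimal floating theorem of Chen, Kawaguchi, Yano, Hanado and Ishizaki, including the synchronization theorem on which it rests.
The setting is a connected undirected network of second-order clocks with Gaussian noise, kept synchronized by local feedback and steered by a periodic broadcast.
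The theorem characterizes the broadcast gains for which, from every initial state, the clocks follow a suitably initialized free-running mean of least long-term Allan variance, with an asymptotically stationary error at the broadcast instants.
We write this free-running mean explicitly as a combination of three closed-loop signals.
The theorem then reduces to the stability of one $2\times2$ matrix, and the only external result needed is the stability of the steady-state Kalman filter.
The argument also avoids two unjustified steps in the original proof.
\end{abstract}

\section{Introduction}
\subsection{Background}
Atomic clocks that measure only their mutual time differences can be synchronized, but their common time drifts unobserved.
Chen et al.\ \cite{chen} manage this drift with two levels of control, for which they state three necessary and sufficient gain conditions.
\begin{enumerate}
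\item \textbf{Synchronization}: Local feedback makes all clocks follow a weighted mean of the uncontrolled clocks. The weights can be chosen to minimize the short-term Allan variance (AVAR) of this mean.
\item \textbf{Anchoring}: While Global Navigation Satellite System (GNSS) signals are received, a periodic broadcast ties the synchronized clocks to them.
\item \textbf{Optimal Floating}: Without GNSS, a different broadcast makes the synchronized clocks follow the weighted mean of least long-term AVAR.
\end{enumerate}
We regard the third as the main theorem of \cite{chen}, and keep the numbering of that paper.
Its difficulty is that the target is never measured, and is made of uncontrolled clocks although every clock in the system is being steered.

\subsection{Proposed Proof Architecture}
Let $\bar z$ be the short-term weighted mean of the steered clocks, $s$ the state from which the supervisor computes its broadcast, and $e_\beta$ the error of the supervisor's Kalman filter.
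The proof rests on the fact that, for a fixed linear combination $\ip{c}{e_\beta}$ of the filter errors,
\[
r=\bar z-s-\ip{c}{e_\beta}
\]
is \emph{exactly} the target, at every step and for all gains.
Indeed, the broadcast cancels between the first two terms, and the Kalman correction cancels between the last two.
It remains to decide when $s$ is stable.
Since $s$ obeys the equation of a single steered clock, this is a question about one quadratic polynomial, the same one that governs synchronization.

The proof in \cite{chen} uses two state-space expansions, a lemma reconstructing the synchronization error from a spanning tree, a change of basis between the expansions, a relation between two generalized inverses, and an analysis of an equivalent control input.
The identity above replaces all of these.

\subsection{Review of Related Studies}
\subsubsection{Clock Synchronization in Networks}
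Consensus control of clocks modeled as noisy double integrators was studied by Carli et al.\ \cite{carli}.
Splitting such a network into Laplacian modes and applying the Jury test is standard.
It is also the route of \cite{chen}, where the cancellation of antisymmetric edge estimates appears as well.
We claim no novelty for these ingredients.
Our saving at the lower level is modest: removing the zero mode first makes marginal stability and the appeal to a consensus convergence theorem unnecessary.

\subsubsection{Time Scale Generation}
The view of a time scale as the unobservable part of a Kalman estimation error goes back to Brown's implicit ensemble mean \cite{brown}.
Ishizaki et al.\ \cite{ishizaki} develop it through observable canonical decompositions and explicit stationary Kalman gains, and introduce intermittent feedback for a centralized ensemble.
This is the closest predecessor of \cite{chen}.
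Dey et al.\ \cite{dey} carry the centralized decomposition over to mixed ensembles.
Our identity is an instance of the same view.
The contribution here is to verify it directly for the distributed architecture and to derive the floating theorem from it.

Section~\ref{sec:prob} fixes the model and the meaning of convergence.
Section~\ref{sec:lower} treats a single clock and then the network.
Section~\ref{sec:anchor} covers anchoring for completeness and may be skipped.
Section~\ref{sec:float} proves the main theorem, and Section~\ref{sec:concl} concludes.

\section{Problem Statement}\label{sec:prob}
\subsection{Notations}
We write $\one$ for the all-ones vector and $\otimes$ for the Kronecker product.
A matrix is \emph{Schur} if its eigenvalues lie in the open unit disk, or equivalently if its powers tend to zero.
For a weight vector $a$ and a family $x=(x_i)$ of vectors in $\mathbb R^2$, put
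\[
\ip{a}{x}:=\sum_i a_ix_i .
\]
Such a family is stacked with all first components on top, so that $\ip{a}{x}=(I_2\otimes a\tr)x$.

\subsection{System Modeling}
The model and the controllers are those of \cite{chen}. For $t>0$, let
\[
A_t:=\mat{1&t\\0&1},\quad B_t:=\mat{t\\1},\quad C:=\mat{1&0},\quad
Q_i(t):=\mat{t\sigma_{i1}^2+\frac{t^3}{3}\sigma_{i2}^2&\frac{t^2}{2}\sigma_{i2}^2\\[2pt]
\frac{t^2}{2}\sigma_{i2}^2&t\sigma_{i2}^2},
\]
where $\sigma_{i1},\sigma_{i2}>0$.
The sampling period is $\tau$, and the broadcast period is $T=\ell\tau$ for a positive integer $\ell$.
With $A:=A_\tau$ and $B:=B_\tau$, the phase and frequency deviations of $N\ge2$ clocks obey
\begin{equation}\label{eq:clock}
x_i[k+1]=Ax_i[k]+Bu_i[k]+v_i[k],\qquad u_i[k]=\eta_i[k]+\bar\eta[k],
\end{equation}
where $\eta_i$ is the local input and $\bar\eta$ is the broadcast input.

The clocks form a connected undirected graph with Laplacian $\mathcal L$ and neighbor sets $\mathcal A_i$.
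For $j\in\mathcal A_i$, clock $i$ measures
\[
y_{ij}[k]=C\zeta_{ij}[k]+w_{ij}[k],\qquad \zeta_{ij}:=x_j-x_i .
\]
The noises $v_i$ and $w_{ij}$ are independent zero-mean white Gaussian processes on $\mathbb Z$, with covariances $Q_i(\tau)\succ0$ and $R>0$.

\subsection{The Allan Variance}
For $a\tr\one=1$, the $a$-weighted mean of the uncontrolled clocks obeys the free-running dynamics
\[
\Phi(a):\quad r[k+1]=Ar[k]+\ip{a}{v[k]}.
\]
Its AVAR over an averaging time $t$ is $a\tr\varGamma(t)a/t^2$, where $\varGamma(t):=\operatorname{diag}(t\sigma_{i1}^2+t^3\sigma_{i2}^2/3)$ \cite{chen}.
By the Cauchy--Schwarz inequality, the minimizing weight is
\[
q_t:=\frac{\varGamma(t)^{-1}\one}{\one\tr\varGamma(t)^{-1}\one}.
\]
This explains the targets $\Phi(q_\tau)$ and $\Phi(q_T)$. Their optimality is not used below.

\subsection{Problem Statement}
The problem is to find all gains for which the clocks track a given target with a zero-mean stationary Gaussian error in steady state.
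Precisely, we write
\[
\{\xi[k]\}\in\GG
\]
if, \emph{from every initial state} of the clocks and estimators at $k=0$, the signal $\xi$ is the sum of a zero-mean stationary Gaussian process and a transient that tends to zero in mean square.
In particular, $\mathbb E[\xi[k]]\to0$.
A subscript such as $k\in\ell\mathbb Z$ restricts the signal to those instants.

This spells out the usage of \cite{chen} and \cite[Section~1.3.2]{ishizaki}, where membership in $\GG$ expresses stability.
Proposition~\ref{prop:noise} shows that, when $q_\tau\ne q_T$, the main theorem does not depend on the quantifier over initial states.

\section{Lower-Level Distributed Control}\label{sec:lower}
\subsection{A Single Steered Clock}
A \emph{noise term} is a fixed linear function of the noise at the current step.
We call $\omega$ a \emph{stable state} if
\[
\omega[k+1]=\Psi\omega[k]+n[k]
\]
with $\Psi$ Schur and $n$ a noise term.
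Such a state differs from the stationary Gaussian process $\sum_{m\ge0}\Psi^mn[k-1-m]$ by $\Psi^k$ times a fixed Gaussian vector.
Hence every linear function of $\omega$, with or without an added noise term, belongs to $\GG$.
Stable states can be stacked.
They also remain stable when sampled on $\ell\mathbb Z$, the noise of a whole period being counted as the noise of one step.

Each gain condition in this paper is an instance of the following lemma.

\begin{lemma}\label{lem:clock}
Let $\omega$ be a stable state, $G$ a constant matrix and $n$ a noise term. For $t>0$ and $g,\alpha\in\mathbb R$, suppose that
\[
\xi[k+1]=M\xi[k]+G\omega[k]+n[k],\qquad M:=A_t-gB_t\mat{\alpha/t&1}.
\]
Then $(\omega,\xi)$ is a stable state if
\begin{equation}\label{eq:gain}
g>0,\qquad \alpha>0,\qquad g(2+\alpha)<4 .
\end{equation}
Otherwise, $\mathbb E[\xi[k]]\not\to0$ for $\omega[0]=0$ and some $\xi[0]$.
\end{lemma}

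\begin{proof}
The joint system is block triangular, and $\omega[0]=0$ gives $\mathbb E[\xi[k]]=M^k\xi[0]$.
So we must show that $M$ is Schur exactly under \eqref{eq:gain}.
Its trace is $2-g-g\alpha$ and its determinant is $1-g$, so its eigenvalues satisfy
\[
1-\mu_1\mu_2=g,\qquad (1-\mu_1)(1-\mu_2)=g\alpha,\qquad (1+\mu_1)(1+\mu_2)=4-g(2+\alpha).
\]
Condition \eqref{eq:gain} says that these three numbers are positive, as they are when $M$ is Schur.
Conversely, let them be positive.
Nonreal eigenvalues then have squared modulus $\mu_1\mu_2<1$.
For real eigenvalues, the last two inequalities put both in the same one of $(-\infty,-1)$, $(-1,1)$ and $(1,\infty)$, and the first leaves only $(-1,1)$.
\end{proof}

\subsection{GNSS-Free Distributed Synchronization}
We use one textbook fact \cite[Chapter~4]{anderson}.
If $(\mathsf A,\mathsf C)$ is observable and the process and measurement noise covariances are positive definite, then the steady-state Kalman predictor gain $H$ exists and $\mathsf A-H\mathsf C$ is Schur.

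Take any tree in the graph, not necessarily spanning, and orient its edges.
Let $V$ be its incidence matrix, so that its edge states are $\zeta=(I_2\otimes V)x$.
The steady-state Kalman filter of this tree is
\begin{equation}\label{eq:filter}
\hat\zeta[k+1]=(A\otimes I)\hat\zeta[k]+(B\otimes V)\eta[k]+H\nu[k],\qquad
\nu:=y-(C\otimes I)\hat\zeta .
\end{equation}
Since $V\one=0$, its error $e:=\zeta-\hat\zeta$ contains no control input:
\begin{equation}\label{eq:error}
e[k+1]=(A\otimes I)e[k]+(I_2\otimes V)v[k]-H\nu[k],\qquad \nu=(C\otimes I)e+w .
\end{equation}
The pair $(A,C)$ is observable, and $(I_2\otimes V)v$ has positive definite covariance because $V$ has full row rank.
Therefore $e$ is a stable state.

Clock $i$ runs \eqref{eq:filter} on the star of edges $(i,j)$, $j\in\mathcal A_i$, and applies
\begin{equation}\label{eq:local}
\eta_i=D_iF_s\sum_{j\in\mathcal A_i}\frac{\hat\zeta_{ij}-\hat\zeta_{ji}}{2},\qquad
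F_s=\gamma_s\mat{\alpha_s/\tau&1},
\end{equation}
where $D=\operatorname{diag}(D_i)\succ0$. Define
\[
q:=\frac{D^{-1}\one}{\one\tr D^{-1}\one},\qquad \bar z:=\ip{q}{x},\qquad z_i:=x_i-\bar z .
\]
The summands in \eqref{eq:local} are antisymmetric in $(i,j)$, and $q_iD_i$ does not depend on $i$.
Thus $q\tr\eta=0$, and
\begin{equation}\label{eq:mean}
\bar z[k+1]=A\bar z[k]+B\bar\eta[k]+\ip{q}{v[k]}.
\end{equation}
Without a broadcast, $\bar z$ is therefore a solution of $\Phi(q)$, and $z_i$ is the error with which clock $i$ tracks it.

\begin{theorem}[{\cite[Theorem~1]{chen}}]\label{thm:sync}
For the clocks \eqref{eq:clock} under \eqref{eq:local}, with any broadcast input, we have $\{z_i[k]\}\in\GG$ for all $i$ if and only if
\begin{equation}\label{eq:gain_s}
\alpha_s>0,\qquad 0<\gamma_s<\frac{4}{(2+\alpha_s)\,\lambda_{\max}(D^{1/2}\mathcal LD^{1/2})}.
\end{equation}
In that case, the $z_i$ are linear functions of a stable state $\omega_s$.
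\end{theorem}

\begin{proof}
The matrix $\mathcal LD$ is similar to $D^{1/2}\mathcal LD^{1/2}\succeq0$, and by connectivity its image is $\one^\perp$.
Hence $\one^\perp$ has a basis $a_2,\dots,a_N$ with $\mathcal LDa_j=\lambda_ja_j$, where the $\lambda_j$ are the positive eigenvalues.
Put $\xi_j:=\ip{a_j}{x}=\ip{a_j}{z}$.
Each $z_i$ is a combination of the clock states with coefficient sum zero, so it is in turn a linear function of the $\xi_j$.

Let $e$ collect the errors of the local filters.
Up to a linear function of $e$, \eqref{eq:local} reads $\eta_i=-F_s\sum_m(D\mathcal L)_{im}x_m$.
Since $a_j\tr\one=0$, the broadcast drops out, and for some matrix $G_j$,
\[
\xi_j[k+1]=(A-\lambda_jBF_s)\xi_j[k]+G_je[k]+\ip{a_j}{v[k]}.
\]
Apply Lemma~\ref{lem:clock} with $(t,g,\alpha)=(\tau,\gamma_s\lambda_j,\alpha_s)$.
Condition \eqref{eq:gain} holds for all $j$ exactly when \eqref{eq:gain_s} does, and then $\omega_s:=(e,\xi_2,\dots,\xi_N)$ is a stable state.
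\end{proof}

\section{Upper-Level Broadcast Control}
From now on, $\bar\eta[k]=0$ for $k\notin\ell\mathbb Z$.
Since $A^\ell=A_T$ and $A^{\ell-1}B=B_T$, any recursion $\xi[k+1]=A\xi[k]+B\bar\eta[k]+b[k]$ gives
\begin{equation}\label{eq:period}
\xi[k+\ell]=A_T\xi[k]+B_T\bar\eta[k]+\sum_{m=0}^{\ell-1}A^{\ell-1-m}b[k+m],\qquad k\in\ell\mathbb Z .
\end{equation}

\subsection{GNSS-Based Anchoring in Normal Operation}\label{sec:anchor}
Once per period, each link $(l,i)$ between an anchor $l$ and a clock $i$ supplies
\[
Y_{li}[K]=Cx_i[K\ell]-\Theta_l^*+n_{li}[K].
\]
Here $\Theta_l^*$ is the mean phase of the anchor, and $n_{li}$ combines its phase fluctuation with the measurement noise.
We orient the difference as clock minus anchor, as in the proof of \cite[Theorem~2]{chen}.
That paper specifies only the mean and variance of the anchors.
To obtain a stationary Gaussian conclusion, we take the $n_{li}$ to be jointly stationary Gaussian, of mean zero and independent of $(v,w)$.
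Whiteness was not used in Lemma~\ref{lem:clock}.

The estimator and the broadcast are
\begin{align}
\hat Z_{li}[K+1]&=A_T\hat Z_{li}[K]+\sum_{m=0}^{\ell-1}A^{\ell-1-m}Bu_i[K\ell+m]
+H_{li}\bigl(Y_{li}[K]-C\hat Z_{li}[K]\bigr),\notag\\
\bar\eta[K\ell]&=-F_a\operatorname{avg}\hat Z_{li}[K],\qquad F_a=\gamma_a\mat{\alpha_a/T&1},\label{eq:anchor}
\end{align}
where $\operatorname{avg}$ averages over the links, and $H_{li}$ is a steady-state Kalman gain, so that $A_T-H_{li}C$ is Schur.
Put $x^*:=\mat{\operatorname{avg}\Theta_l^*&0}\tr$.
The closed loop has period $\ell$, so we read the stationarity asserted in \cite{chen} along each residue class modulo $\ell$.

\begin{theorem}[{cf.\ \cite[Theorem~2]{chen}}]
Assume \eqref{eq:gain_s} and the above model of the anchors, and apply \eqref{eq:local} and \eqref{eq:anchor}.
Then $\{x_i[k]-x^*\}_{k\in m+\ell\mathbb Z}\in\GG$ for all $i$ and $m$ if and only if $\alpha_a>0$ and $0<\gamma_a<4/(2+\alpha_a)$.
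\end{theorem}

\begin{proof}
The error $E_{li}[K]:=x_i[K\ell]-\mat{\Theta_l^*&0}\tr-\hat Z_{li}[K]$ is a stable state with matrix $A_T-H_{li}C$.
For $d:=\bar z-x^*$, the broadcast equals $-F_ad-F_a\operatorname{avg}(z_i-E_{li})$.
As $Ax^*=x^*$, the signal $d$ also obeys \eqref{eq:mean}.
By \eqref{eq:period}, Lemma~\ref{lem:clock} applies to $d$ on $\ell\mathbb Z$, with $\omega=(\omega_s,E)$ and $(t,g,\alpha)=(T,\gamma_a,\alpha_a)$.
Since $x_i-x^*=z_i+d$, this settles $m=0$.
For $0<m<\ell$, the error at time $K\ell+m$ is a fixed linear function of $(\omega,d)$ at time $K\ell$ and the noise of that period.
\end{proof}

\subsection{Optimal Floating in Emergency Operation}\label{sec:float}
Let $D=\varGamma(\tau)$, so that $q=q_\tau$.
The supervisor runs \eqref{eq:filter} on a spanning tree.
Denote its incidence matrix, gain, estimate, error and innovation by $V_\beta$, $H_f$, $\hat\zeta_\beta$, $e_\beta$ and $\nu_\beta$.
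The floating controller is
\begin{align}
s[k+1]&=As[k]+B\bar\eta[k]+\ip{c}{H_f\nu_\beta[k]},\label{eq:s}\\
\bar\eta[k]&=-F_fs[k]\quad(k\in\ell\mathbb Z),\qquad F_f=\gamma_f\mat{\alpha_f/T&1}.\label{eq:float}
\end{align}
Here $s$ is the state called $\hat{\bar z}^-_T$ in \cite{chen}, and $c\tr:=q_\tau\tr W(V_\beta W)^{-1}$, where the columns of $W$ form a basis of $q_T^\perp$.
All we need to know about $c$ is
\begin{equation}\label{eq:c}
c\tr V_\beta=(q_\tau-q_T)\tr .
\end{equation}
This holds because the two sides agree on $\one$ and on the columns of $W$, which together span $\mathbb R^N$.

The dynamics $\Phi(q_T)$ determine the target only up to its initial value, which \cite{chen} leaves unspecified. We take
\begin{equation}\label{eq:r0}
r[0]=\ip{q_T}{x[0]}+\ip{c}{\hat\zeta_\beta[0]}-s[0].
\end{equation}
If the supervisor starts from zero, this is just the $q_T$-weighted mean of the initial clock states.

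\begin{theorem}[{\cite[Theorem~3]{chen}}]\label{thm:float}
Assume $D=\varGamma(\tau)$ and \eqref{eq:gain_s}, and apply \eqref{eq:local} and \eqref{eq:float} to the clocks \eqref{eq:clock}.
Let $r$ solve $\Phi(q_T)$ with the initial value \eqref{eq:r0}.
Then $\{x_i[k]-r[k]\}_{k\in\ell\mathbb Z}\in\GG$ for all $i$ if and only if
\begin{equation}\label{eq:gain_f}
\alpha_f>0,\qquad 0<\gamma_f<\frac{4}{2+\alpha_f}.
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{eq:error} and \eqref{eq:c},
\[
\ip{c}{e_\beta[k+1]}=A\ip{c}{e_\beta[k]}+\ip{q_\tau-q_T}{v[k]}-\ip{c}{H_f\nu_\beta[k]}.
\]
Subtract this equation and \eqref{eq:s} from \eqref{eq:mean}.
The broadcast and the innovation cancel, so $\bar z-s-\ip{c}{e_\beta}$ solves $\Phi(q_T)$.
By \eqref{eq:c}, its initial value is \eqref{eq:r0}.
It therefore equals $r$, that is,
\begin{equation}\label{eq:key}
x_i-r=z_i+\ip{c}{e_\beta}+s .
\end{equation}
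The first two terms on the right are linear functions of the stable state $\omega:=(\omega_s,e_\beta)$.
For the third, \eqref{eq:period} gives
\[
s[k+\ell]=(A_T-B_TF_f)s[k]+\sum_{m=0}^{\ell-1}A^{\ell-1-m}\ip{c}{H_f\nu_\beta[k+m]},\qquad k\in\ell\mathbb Z .
\]
By \eqref{eq:error}, the sum is a fixed linear function of $e_\beta[k]$ and the noise of the period.
So Lemma~\ref{lem:clock} applies on $\ell\mathbb Z$ with $(t,g,\alpha)=(T,\gamma_f,\alpha_f)$.
If \eqref{eq:gain_f} holds, then $(\omega,s)$ is a stable state, and \eqref{eq:key} belongs to $\GG$.
If it fails, then for $\omega[0]=0$ and some $s[0]$, the mean $\mathbb E[x_i-r]=\mathbb E[s]$ does not tend to zero on $\ell\mathbb Z$.
\end{proof}

\noindent\textbf{Remark.}
The proof of the main theorem is now complete.
It works unchanged for any positive diagonal $D$ and any target weights that sum to one.
The quantifier over initial states is needed when $q_\tau=q_T$.
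Then $c=0$, so a supervisor started at $s[0]=0$ never acts, and the clocks track $r$ whatever $F_f$ is.
In every other case, the noise alone forces the gain condition, as the following supplement shows.

\begin{proposition}\label{prop:noise}
In the setting of Theorem~\ref{thm:float}, let $q_\tau\ne q_T$.
If $x_i-r$ has bounded covariance on $\ell\mathbb Z$ for one $i$, one initial state and one deterministic choice of $r[0]$, then \eqref{eq:gain_f} holds.
\end{proposition}

\begin{proof}
Covariances do not depend on the initial values, so set them all to zero.
The covariance at time $K\ell$ is $\sum_{m=1}^KJ_m\Sigma J_m\tr$, where $\Sigma\succ0$ is the covariance of the noise of one period, and $J_m$ maps the noise of the first period to $x_i[m\ell]-r[m\ell]$.
Hence $J_m\to0$.

Now assign values to the noise in the first period, and set it to zero afterwards.
Choose the tree measurement noise $w_\beta[k]$ freely, and solve $(I_2\otimes V_\beta)v[k]=H_fw_\beta[k]$ for $v[k]$.
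Then $e_\beta\equiv0$ by \eqref{eq:error}, and $z_i\to0$.
Thus \eqref{eq:key} and $J_m\to0$ give
\[
(A_T-B_TF_f)^Ks[\ell]\to0,\qquad
s[\ell]=\sum_{k=0}^{\ell-1}A^{\ell-1-k}(I_2\otimes c\tr)H_fw_\beta[k].
\]
It suffices to show that $s[\ell]$ can be any vector.
Since $q_\tau\ne q_T$, we have $c\ne0$ and $\ell\ge2$.
Some column $h$ of $(I_2\otimes c\tr)H_f$ has a nonzero second entry.
Otherwise $\mat{0&1}\otimes c\tr$ would be a left eigenvector, with eigenvalue one, of the Schur matrix $A\otimes I-H_f(C\otimes I)$.
Both $h$ and $Ah$ are attainable values of $s[\ell]$, and they span $\mathbb R^2$.
So $A_T-B_TF_f$ is Schur, which is \eqref{eq:gain_f} by the proof of Lemma~\ref{lem:clock}.
\end{proof}

\noindent\textbf{Illustrative Example.}
Two clocks suffice to show where our argument departs from the original one.
Here $V_\beta=\mat{-1&1}$, the scalar $c$ is the second entry of $q_\tau-q_T$, and \eqref{eq:local} gives
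\[
cV_\beta\eta=-\tfrac12\,c\,(D_1+D_2)F_s(\hat\zeta_{12}-\hat\zeta_{21}).
\]
This is not identically zero when $q_\tau\ne q_T$.
The proof in \cite{chen} takes it to be zero in order to interpret $s$ as an estimate of $\bar z-\ip{q_T}{x}$.
That proof later infers the convergence of $\ip{q_T}{x}-r$ from the stationarity of $q_T\tr u$.
However, the former is the state of a double integrator driven by the latter, so stationarity of the input alone is not enough.
Identity \eqref{eq:key} removes the need for both steps, because it shows that $s$ estimates $\bar z-r$ itself, with error exactly $\ip{c}{e_\beta}$.

\section{Conclusion}\label{sec:concl}
We have derived the optimal floating theorem of \cite{chen} from one exact identity and the stability test for a single steered clock.
The same test gives the gain conditions for synchronization and, with stationary Gaussian anchors, for anchoring.
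The identity itself uses neither the periodicity of the broadcast nor the optimality of the filter gain, so it may also help in the analysis of irregular broadcasts and mistuned filters.

\end{document}
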